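# A Sharp Condition Excluding Slow Spirals of a Spectral Conjugate Gradient Method at Minimizers of Analytic Functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Deng, Chen and Wan showed that the inequalities $0<g_k^Tg_{k-1}\le 2\|g_k\|^2$ are not needed for the global convergence of a spectral PRP conjugate gradient method. We show that these inequalities govern a finer property, the direction from which the iterates arrive. Suppose that the iterates converge to a point near which the objective is real analytic and at which its Hessian is positive semidefinite. If the inequalities hold for large $k$, then either the convergence is R-linear, or the normalized error has a limit and the error has the exact order $k^{-1/(\ell-2)}$ for a rational $\ell\ge3$.

Neither of the constants $0$ and $2$ can be relaxed. For all line search parameters, once either bound is moved outward by any amount, there are a strictly convex polynomial in three variables and admissible steplengths for which the iterates converge sublinearly while winding around the minimizer forever. We also find a sharp bound on the Hessian under which the inequalities must eventually hold.

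**Keywords:** unconstrained optimization, conjugate gradient, singular minimizer, gradient conjecture

**Mathematics Subject Classification:** 90C30, 65K05, 32B20

## 1 Introduction

We study the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

for a smooth function $f$ with gradient $g$. A conjugate gradient method takes steps $x_{k+1}=x_k+\alpha_kd_k$, where $d_k$ combines the current gradient with the previous direction. We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=\alpha_kd_k$ and $y_k=g_{k+1}-g_k$. The Polak-Ribière-Polyak [12], [13] and Fletcher-Reeves [8] weights for the previous direction are

$$\beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}.$$

The spectral method of Wan, Yang and Wang [16] takes $\beta_k=\beta_k^{PRP}$, $d_0=-g_0$ and

$$d_k=-\theta_kg_k+\beta_kd_{k-1},\qquad \theta_k=\frac{d_{k-1}^Ty_{k-1}}{\|g_{k-1}\|^2}-\frac{d_{k-1}^Tg_k\;g_k^Tg_{k-1}}{\|g_k\|^2\|g_{k-1}\|^2}. \tag{1.2}$$

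The same direction, written with a projection, appears in Cheng [5]. A steplength is accepted when

$$\begin{cases} f(x_k)-f(x_k+\alpha_kd_k)\ge\rho\alpha_k^2\|d_k\|^2,\\ g(x_k+\alpha_kd_k)^Td_k\ge-2\sigma\alpha_k\|d_k\|^2.\end{cases} \tag{1.3}$$

Since our questions are asymptotic, we set the stopping tolerance to zero.

**Algorithm 1. (Spectral PRP method)**

**Step 0** Fix $0<\rho<\sigma<1$ and $x_0\in R^n$, and let $k=0$.

**Step 1** Stop if $g_k=0$. Otherwise form $d_k$ as above.

**Step 2** Pick any $\alpha_k>0$ that satisfies (1.3).

**Step 3** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and repeat from Step 1.

An infinite sequence produced in this way will be called a *run*. The convergence theorem in [16] assumed that

$$0<r_k\le2,\qquad\text{where}\quad r_k=\frac{g_k^Tg_{k-1}}{\|g_k\|^2}. \tag{1.4}$$

Deng, Chen and Wan [7] tested (1.4) on four problems and found it satisfied only at the end of their two long computations. They then proved that $\liminf\|g_k\|=0$ without it. Two questions remain. Does (1.4) make any difference to the behavior of a long run? When must it hold?

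We answer the first question through the secants $(x_k-x^*)/\|x_k-x^*\|$ at the limit $x^*$. For the gradient flow of an analytic function, Thom conjectured that the secants converge, and Kurdyka, Mostowski and Parusiński [10] proved this. Choi and Hung [6] found the exact rate of slowly converging trajectories. They also treated the heavy ball equation, whose slow solutions again have a limit direction.

For the discrete gradient method, directional convergence at generic critical points is studied in [3]. Without analyticity, gradient curves of smooth convex functions need not have a limit direction [4], and the Nesterov flow of a convex $C^1$ function can have infinite length [15]. None of these results applies to Algorithm 1. Its weights $\beta_k$ depend on the gradients and can be much larger than one, and its steps need not damp the oscillation across a valley.

Our results are summarized in Table 1. They show that conjugate gradient memory can sustain a slow spiral on a convex polynomial, which the heavy ball equation cannot do, and that (1.4) is a sharp condition for preventing this.

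Table 1: Runs converging, but not R-linearly, to a point where $f$ is analytic and $\nabla^2f$ is positive semidefinite ($\eta>0$ is arbitrary)

| Range of $r_k$ for large $k$ | Secants | Reference |
|---|---|---|
| $[0,2]$ | always converge | Theorem 2.6 |
| $(-\eta,\eta)$ | can accumulate on a whole circle | Theorem 2.9 |
| $(0,2+\eta)$ | can accumulate on a whole circle | Theorem 2.9 |

For the second question, Theorem 2.10 shows that (1.4) eventually holds at such a limit if $\|\nabla^2f(x^*)\|<2\rho/3$, and that this constant cannot be increased.

Section 2 states the results, Section 3 contains their proofs, and Section 4 discusses their scope.

## 2 Main results

**Assumption 1.** The run $\{x_k\}$ converges to a point $x^*$.

**Assumption 2.** The function $f$ is real analytic near $x^*$, and $H=\nabla^2f(x^*)$ is positive semidefinite.

Both assumptions hold for every run if $f$ is convex and analytic with bounded level sets; see the remark after the proof of Lemma 2.2.

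We write $a_k\asymp b_k$ if $cb_k\le a_k\le Cb_k$ for all large $k$. The positive constants $c,C$ may depend on the run and may change from line to line. Let $\Pi_k$ be the orthogonal projection onto $g_k^\perp$, and put

$$\omega_k=\frac{d_{k-1}^Ty_{k-1}}{\|g_{k-1}\|^2}.$$

Since $\beta_k^{PRP}=(1-r_k)\beta_k^{FR}$, the condition

$$0\le r_k\le2\quad\text{for all large }k \tag{2.1}$$

says that eventually $|\beta_k|\le\beta_k^{FR}$. This is the bound used by Gilbert and Nocedal [9] in their global convergence theory. Condition (2.1) is slightly weaker than (1.4).

The first lemma collects identities that are, in equivalent forms, in [5], [7] and [16].

**Lemma 2.1.** *We have $g_k^Td_k=-\|g_k\|^2$ for $k\ge0$. For $k\ge1$,*

$$d_k=-g_k+\beta_k\Pi_kd_{k-1},\qquad \theta_k-1=\frac{\beta_k}{\beta_k^{FR}}(\omega_k-1), \tag{2.2}$$

$$\|d_k\|^2-\beta_k^2\|d_{k-1}\|^2=\big(1-(\theta_k-1)^2\big)\|g_k\|^2. \tag{2.3}$$

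The proof in [7] discards the term $(\theta_k-1)^2$. Keeping it shows that (2.1) makes the method forget old directions at a geometric rate.

**Lemma 2.2.** *Under Assumptions 1 and 2, $\|s_k\|\asymp\|d_k\|\asymp\|g_k\|$ and $g(x^*)=0$. If (2.1) also holds, there is $\kappa<1$ such that*

$$|\beta_k|\,\|d_{k-1}\|\le\kappa\|d_k\|\quad\text{for all large }k. \tag{2.4}$$

For the next two lemmas, normalize $x^*=0$ and $f(0)=0$. Let $P$ be the orthogonal projection onto $K=\ker H$. The implicit function theorem gives an analytic map $h:K\to K^\perp$, defined near $0$, with $(I-P)g(z+h(z))=0$ and $h(z)=O(\|z\|^2)$. The Lyapunov-Schmidt reduced function $\phi(z)=f(z+h(z))$ is analytic and satisfies

$$\nabla\phi(z)=g(z+h(z))\in K,\qquad \phi(z)=O(\|z\|^3).$$

Put $z_k=Px_k$ and $\gamma_k=\|\nabla\phi(z_k)\|$.

**Lemma 2.3.** *Under Assumptions 1 and 2, either $x_k\to0$ R-linearly, or there is $M>0$ such that, for large $k$,*

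$$\begin{gathered}\|g_k\|\asymp\gamma_k,\qquad 0\le f_k-\phi(z_k)\le M\gamma_k^2,\\ x_k=z_k+O(\|z_k\|^2),\qquad Pg_k=\nabla\phi(z_k)+O(\|z_k\|\gamma_k).\end{gathered} \tag{2.5}$$

Single steps need not decrease $\phi$. Under (2.1), however, a block of steps acts like one gradient step.

**Lemma 2.4.** *Let Assumptions 1 and 2, (2.1) and (2.5) hold. Then there are an integer $m\ge1$ and numbers $t_k\in[1,C]$ such that, for large $k$,*

$$z_{k+m}=z_k-t_k\nabla\phi(z_k)+O(\|z_k\|\gamma_k). \tag{2.6}$$

The next lemma is a perturbed form of the gradient conjecture. Results of this kind are due to Choi and Hung [6, Section 7], and we do not claim it as new. We derive the version we need from [10].

**Lemma 2.5.** *Let $\phi$ be analytic near $0$ with $\phi(z)=O(\|z\|^3)$. Let $z(t)$ be a piecewise $C^1$ curve that tends to $0$ as $t\to\infty$, with $\nabla\phi(z(t))\neq0$ and*

$$\|\dot z+\nabla\phi(z)\|\le C\|z\|\,\|\nabla\phi(z)\|. \tag{2.7}$$

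*Then $z/\|z\|$ converges. There is also a rational $\ell\ge3$, from a finite set depending only on $\phi$, such that $\phi(z)/\|z\|^\ell$ has a finite positive limit and $\|z(t)\|\asymp t^{-1/(\ell-2)}$.*

These lemmas lead to the first main theorem.

**Theorem 2.6.** *Let a run of Algorithm 1 satisfy Assumptions 1 and 2 and condition (2.1). Then exactly one of the following holds.*

*(i) $x_k\to x^*$ R-linearly.*

*(ii) There are a unit vector $u^*\in\ker H$, a number $c^*>0$ and a rational $\ell\ge3$ such that*

$$\frac{x_k-x^*}{\|x_k-x^*\|}\to u^*,\qquad \frac{f_k-f(x^*)}{\|x_k-x^*\|^\ell}\to c^*,\qquad \|x_k-x^*\|\asymp k^{-1/(\ell-2)}.$$

*The exponent $\ell$ belongs to a finite set determined by $f$ and $x^*$.*

The truncation proposed in [9] removes the need to assume (2.1).

**Corollary 2.7.** *Replace (1.2) in Algorithm 1 by $d_k=-g_k+\beta_k\Pi_kd_{k-1}$, with*

$$\beta_k=\max\{-\beta_k^{FR},\min\{\beta_k^{PRP},\beta_k^{FR}\}\}.$$

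*Then the conclusion of Theorem 2.6 holds for every run that satisfies Assumptions 1 and 2.*

We turn to sharpness. The examples are the strictly convex, coercive polynomials

$$f(x)=\tfrac14\|z\|^4+\tfrac\lambda2v^2+(e^Tx)^6,\qquad x=(z,v)\in R^2\times R, \tag{2.8}$$

where $\lambda>0$ and $\|e\|=1$. The last term serves to give the run an initial sideways velocity. A perturbation of a radial function is used for a similar purpose in [15].

On the scale of a few steps, such a function will look like a model that is linear in $z$ and quadratic in $v$. A *state* of the model is a triple $(a,\zeta,w)$ with $a\ne0$. It represents the gradient and direction

$$g=(1,0,a),\qquad d=\big(-1-a^2(1-\zeta),\ (1+a^2)w,\ -a\zeta\big). \tag{2.9}$$

Thus $w$ measures the sideways velocity. A *step* is specified by a number $a'\neq0$, and it leads to the state $(a',\zeta',w')$ given by

$$\omega=\frac{\zeta a(a-a')}{1+a^2},\qquad r=\frac{1+aa'}{1+a'^2},\qquad \zeta'=r(1-\omega),\qquad w'=(1-r)w. \tag{2.10}$$

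We call $r$ the *ratio* of the step. Given $\Lambda>0$, the step is *admissible* if

$$\omega>0,\quad 1-\omega<\mu\nu<2-\omega,\quad\text{where}\quad \mu=\frac{(a-a')^2}{\Lambda\omega},\quad \nu=\frac{1+a^2(1-\zeta)^2}{1+a^2}+w^2. \tag{2.11}$$

A *chain* is a finite sequence of consecutive admissible steps. Its *drift* is the sum of $\mu w$ over its steps, with $w$ taken before each step.

**Lemma 2.8.** *Let $\Lambda>0$, let $I$ be an open interval, and let $\mathcal S$ be a nonempty compact set of states. Suppose that:*

*(a) from every state of $\mathcal S$ there is a chain that has positive drift, has all its ratios in $I$, and ends in the interior of $\mathcal S$;*

*(b) one of these chains passes through a state with $(1+a^2)\nu<5/4$.*

*Then, for any $0<\rho<\sigma<1$, there are a unit vector $e$ and a run of Algorithm 1 on (2.8), with $\lambda=2\rho\Lambda$, such that $r_k\in I$ for all $k\ge2$ and $\|x_k\|\asymp k^{-1/2}$. The accumulation points of $x_k/\|x_k\|$ form the whole unit circle of the plane $v=0$.*

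**Theorem 2.9.** *Let $0<\rho<\sigma<1$ and $\eta>0$, and let $I$ be either $(-\eta,\eta)$ or $(0,2+\eta)$. Then there are a polynomial (2.8) and a run of Algorithm 1 on it such that*

$$r_k\in I\ \text{ for all }k\ge2,\qquad \|x_k\|\asymp k^{-1/2},$$

*and the secants $x_k/\|x_k\|$ accumulate at every point of a circle.*

*Consequently, for $b_1\le0<b_2$, Theorem 2.6 remains true with $[b_1,b_2]$ in place of $[0,2]$ in (2.1) if and only if $b_1=0$ and $b_2\le2$.*

By Theorem 2.6, these runs violate (1.4) infinitely often. Slow convergence alone therefore does not force (1.4), but a small Hessian does.

**Theorem 2.10.** *Under Assumptions 1 and 2, if $\|H\|<2\rho/3$, then (1.4) holds for all large $k$, so Theorem 2.6 applies. For every $\lambda>2\rho/3$, there is a convergent run on $f(x)=\lambda x^2/2$, $x\in R$, that violates (1.4) for every $k\ge1$.*

## 3 Proof of main results

**The proof of Lemma 2.1:**

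The first assertion holds for $k=0$. If it holds for $k-1$, then $g_k^Td_{k-1}=(\omega_k-1)\|g_{k-1}\|^2$, and (1.2) gives $\theta_k=\omega_k-r_k(\omega_k-1)$. Hence

$$\theta_k-1=(1-r_k)(\omega_k-1)=\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}.$$

This proves (2.2), and with it $g_k^Td_k=-\|g_k\|^2$. Taking squared norms in $\beta_kd_{k-1}=d_k+\theta_kg_k$ gives (2.3). □

**The proof of Lemma 2.2:**

All estimates are for large $k$. Put $u_k=\|g_k\|^2/\|d_k\|$, so that $u_k\le\|g_k\|$ and $g_k^Ts_k=-u_k\|s_k\|$. Any $L>\|H\|$ is a Lipschitz constant of $g$ near $x^*$, and $y_k=Hs_k+o(\|s_k\|)$. Taylor's formula and the first condition in (1.3) give

$$\rho\|s_k\|^2\le u_k\|s_k\|-\tfrac12s_k^THs_k+o(\|s_k\|^2). \tag{3.1}$$

The second condition gives $u_k\|s_k\|-2\sigma\|s_k\|^2\le y_k^Ts_k\le L\|s_k\|^2$. Since $H$ is positive semidefinite, it follows that

$$\frac{u_k}{L+2\sigma}\le\|s_k\|\le\frac{2u_k}{\rho}. \tag{3.2}$$

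By the Cauchy-Schwarz inequality,

$$|\beta_k|\,\|d_{k-1}\|\le\frac{\|y_{k-1}\|}{u_{k-1}}\|g_k\|\le\frac{2L}{\rho}\|g_k\|. \tag{3.3}$$

So (2.2) gives $\|d_k\|\asymp\|g_k\|$, and (3.2) gives $\|s_k\|\asymp\|g_k\|$. As $s_k\to0$, we have $g(x^*)=0$.

Now assume (2.1), and write $s,y,u$ for $s_{k-1},y_{k-1},u_{k-1}$. If $\|y\|\le u/2$, then (3.3) gives $|\beta_k|\|d_{k-1}\|\le\|d_k\|/2$.

Otherwise $\|y\|>\rho\|s\|/4$. Since $s^THs\ge\|Hs\|^2/L$, this implies $s^Ty\ge c\|s\|^2$. We have $\omega_k=s^Ty/(u\|s\|)$, so (3.2) bounds $\omega_k$ below by a positive constant. Dividing (3.1) at index $k-1$ by $u\|s\|$ gives

$$1-\frac{\omega_k}2\ge(\rho-o(1))\frac{\|s\|}{u}\ge c.$$

Thus $|\omega_k-1|\le1-c$ for some $c>0$. Because $|\beta_k|\le\beta_k^{FR}$, (2.2) gives $|\theta_k-1|\le1-c$. By (2.3),

$$\beta_k^2\|d_{k-1}\|^2\le\|d_k\|^2-c\|g_k\|^2.$$

Since $\|g_k\|\asymp\|d_k\|$, (2.4) follows. □

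*Remark.* Suppose that $f$ is convex and analytic with bounded level sets. Convexity gives $\|s_k\|\le u_k/\rho$ directly. Hence (3.2) and (3.3) hold without Assumption 1, with $L$ a Lipschitz constant on the initial level set. It follows that $f_k-f_{k+1}\ge c\|g_k\|\|s_k\|>0$. A bounded sequence with this property converges when $f$ is analytic [1, Theorem 3.2].

**The proof of Lemma 2.3:**

The argument is a discrete analogue of the dichotomy of Merle and Zaag [11]. Put $v_k=x_k-z_k-h(z_k)\in K^\perp$ and $E_k=f_k-\phi(z_k)$. Expanding at $z_k+h(z_k)$, where the gradient is orthogonal to $v_k$, we get

$$g_k=\nabla\phi(z_k)+Hv_k+O(\|x_k\|\|v_k\|),\qquad E_k=\tfrac12v_k^THv_k+O(\|x_k\|\|v_k\|^2). \tag{3.4}$$

The matrix $H$ is positive definite on $K^\perp$. With Lemma 2.2 this gives

$$E_k\asymp\|v_k\|^2,\qquad \|s_k\|^2\asymp\|g_k\|^2\asymp\gamma_k^2+E_k.$$

Since $\nabla^2\phi(0)=0$, we have $\gamma_{k+1}-\gamma_k=o(\|s_k\|)$ and

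$$E_{k+1}-E_k\le-\rho\|s_k\|^2+\gamma_k\|s_k\|+o(\|s_k\|^2)\le-\frac\rho2\|s_k\|^2+\frac{\gamma_k^2}{\rho}.$$

Hence $E_{k+1}\le qE_k+\gamma_k^2/\rho$ for some $q\in(0,1)$ and all large $k$. Choose $q'\in(q,1)$ and $M>0$ with $qM+1/\rho\le q'M$.

If $E_k\le M\gamma_k^2$ at a sufficiently large index, then $E_{k+1}\le q'M\gamma_k^2$ and $\gamma_{k+1}=(1+o(1))\gamma_k$. So $E_{k+1}\le M\gamma_{k+1}^2$, and the inequality persists. In this case $\|v_k\|=O(\gamma_k)=O(\|z_k\|^2)$, and (2.5) follows from (3.4).

Otherwise $E_k>M\gamma_k^2$ for all large $k$. Then $E_{k+1}\le q'E_k$ and $\|s_k\|^2=O(E_k)$. The steps decay geometrically, so the convergence is R-linear. □

**The proof of Lemma 2.4:**

We have $\|s_k\|\asymp\gamma_k=O(\|z_k\|^2)$ and $\nabla^2\phi(z)=O(\|z\|)$. Therefore, whenever $\|z-z_k\|=O(\gamma_k)$,

$$\|z\|=(1+o(1))\|z_k\|,\qquad \nabla\phi(z)=\nabla\phi(z_k)+O(\|z_k\|\gamma_k). \tag{3.5}$$

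This applies to $z=z_{k+j}$ for each fixed $j$.

Let $l_k$ be the distance from $Pd_k/\|d_k\|$ to the line spanned by $\nabla\phi(z_k)$. By (3.5), consecutive lines make an angle $O(\|z_k\|)$. Apply $P$ to (1.2) and divide by $\|d_k\|$. Using (2.4), the resulting bound $|\theta_k|\|g_k\|\le2\|d_k\|$, and the last relation in (2.5), we obtain

$$l_k\le\kappa l_{k-1}+C\|z_k\|.$$

Since $\|z_{k-1}\|/\|z_k\|\to1$ and $\kappa<1$, the sequence $l_k/\|z_k\|$ is bounded. Adding $m$ steps and using (3.5), we get (2.6) for each fixed $m$, with some bounded real numbers $t_k$.

It remains to choose $m$ so that $t_k\ge1$. By (2.6) and (3.5),

$$\phi(z_k)-\phi(z_{k+m})=(t_k+o(1))\gamma_k^2.$$

By (2.5) and (1.3), the same difference is at least

$$f_k-f_{k+m}-M\gamma_k^2\ge(cm-M-o(1))\gamma_k^2,$$

where $c$ does not depend on $m$. Any $m$ with $cm\ge M+2$ will do. □

**The proof of Lemma 2.5:**

Put $R=\|z\|$. Let $\partial_R\phi$ be the radial derivative, and let $\nabla'\phi$ be the component of $\nabla\phi$ orthogonal to $z$. We use the following facts from [10], all valid near $0$.

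**(K1)** ([10, (1.1) and Lemma 4.3].) There are $b\in(0,1)$ and $c>0$ with $\|\nabla\phi\|\ge c|\phi|^{1-b}$ and $R\|\nabla\phi\|\ge c|\phi|$.

**(K2)** ([10, Proposition 4.2].) There is a finite set $\mathcal L$ of positive rationals such that, for each $\varepsilon>0$, there are $\delta,c,C>0$ with the following property. Every point with $\phi\ne0$ and $\varepsilon\|\nabla'\phi\|\le|\partial_R\phi|$ satisfies, for some $\ell\in\mathcal L$,

$$|R\,\partial_R\phi/\phi-\ell|\le R^\delta,\qquad c<|\phi|/R^\ell<C.$$

**(K3)** ([10, Proposition 5.3].) Let $F=\phi/R^\ell$ with $\ell\in\mathcal L$, and let $c^*$ be real. There are $\vartheta<1$ and $\delta,c,c'>0$ such that $R\|\nabla F\|\ge c|F-c^*|^\vartheta$ wherever $R^\delta\le|F-c^*|\le c'$.

These statements remain true when $\delta$ is decreased or $\vartheta$ is increased. We may thus take $\delta\le1$ and $\vartheta\ge1/2$.

*Change of time.* By (2.7), $d\phi/dt=-(1+O(R))\|\nabla\phi\|^2$. So $\phi$ eventually decreases strictly to $0$, and we use $\tau=-\log\phi$ as the parameter. By (K1), $-d(\phi^b)/dt\ge c\|\dot z\|$. Integration gives $R\le Ce^{-b\tau}$. Define

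$$p=\frac{\phi\,\partial_R\phi}{R\|\nabla\phi\|^2},\qquad q=\frac{\phi\,\|\nabla'\phi\|}{R\|\nabla\phi\|^2}.$$

Both are bounded by (K1), and (2.7) gives

$$\frac{d\log R}{d\tau}=-p+O(R),\qquad \Big\|\frac{d}{d\tau}\frac zR\Big\|\le q+O(R),\qquad \frac{dt}{d\tau}=(1+o(1))\frac{R^2}{\phi}(p^2+q^2). \tag{3.6}$$

*The exponent.* Fix $p_0>0$ with $2p_0<b$ and $2p_0\ell<1$ for all $\ell\in\mathcal L$. Since $R\le Ce^{-b\tau}$, there are arbitrarily large times with $p\ge p_0$. At such times (K2) applies with a fixed $\varepsilon$, and we call the corresponding exponent the *type* of the time. We have $R\,\partial_R\phi/\phi=p/(p^2+q^2)$. So at a time of type $\ell'$,

$$1/\ell'-p=q^2/p+O(R^\delta).$$

Let $\ell$ be the smallest type that occurs at arbitrarily large times. Put $F=\phi/R^\ell$ and $U=-\ell^{-1}\log F=\log R+\tau/\ell$. Then, at all large times,

$$\frac{dU}{d\tau}=\frac1\ell-p+O(R)\ge cq^2-CR^\delta. \tag{3.7}$$

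For $p\ge p_0$ this follows from the preceding display. For $p<p_0$ we even have $dU/d\tau\ge p_0/2$.

The function $R^\delta$ is integrable in $\tau$, and $U$ is bounded at times of type $\ell$. Hence $U$ has a finite limit $U_\infty$, and $1/\ell-p$ is absolutely integrable. Thus $F\to c^*>0$. By (K2), no other type occurs at large times. Since $\phi=O(R^3)$, we have $\ell\ge3$.

*The direction.* Take $\delta$ valid in both (K2) and (K3), and let $0<\chi<b\delta$. Following [10], introduce the control function $J=U_\infty-U+e^{-\chi\tau}$. By (3.7),

$$-dJ/d\tau\ge c(q^2+e^{-\chi\tau}).$$

Since $J\to0$, it is positive.

At times of type $\ell$, we have $R\|\nabla F\|\le C(q+R^\delta)$. So (K3) shows that either $|F-c^*|\le R^\delta$ or $|F-c^*|^\vartheta\le C(q+R^\delta)$. In both cases $J^{2\vartheta}\le C(q^2+e^{-\chi\tau})$. At the other times, $-dJ/d\tau\ge p_0/2$.

Therefore $-dJ/d\tau$ is bounded below by both $cJ^{2\vartheta}$ and $cq^2$, hence by $cqJ^\vartheta$. This means $q\le-C\,d(J^{1-\vartheta})/d\tau$, so $q$ is integrable. By (3.6), $z/R$ converges.

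*The rate.* The function $p^2+q^2-\ell^{-2}$ is absolutely integrable, and $R^2/\phi$ is asymptotic to a positive multiple of $e^{(1-2/\ell)\tau}$. Integrating the last relation in (3.6) gives $t\asymp e^{(1-2/\ell)\tau}\asymp R^{2-\ell}$. □

**The proof of Theorem 2.6:**

The two alternatives exclude each other. Suppose that (i) fails, so that (2.5) and (2.6) hold. For a large $k_0$, join the points $z_{k_0+jm}$, $j\ge0$, by segments, and traverse the $j$th segment at constant speed in time $t_{k_0+jm}$. By (2.6) and (3.5), this curve satisfies the hypotheses of Lemma 2.5. It reaches the vertex $z_k$ at a time $t\asymp k$.

For $0\le j\le m$ we have $x_{k+j}=z_k+O(\|z_k\|^2)$. Hence Lemma 2.5 gives $x_k/\|x_k\|\to u^*\in K$ and $\|x_k\|\asymp k^{-1/(\ell-2)}$ along the whole sequence.

Finally, $f_k\ge c\sum_{j\ge k}\gamma_j^2$ and $\gamma_{j+1}/\gamma_j\to1$, so $\gamma_k^2=o(f_k)$. Both $f_k-\phi(z_k)$ and $f_k-f_{k+1}$ are $O(\gamma_k^2)$. Thus $f_k/\|x_k\|^\ell$ has the same limit as $\phi(z)/\|z\|^\ell$. □

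**The proof of Corollary 2.7:**

Put $\theta_k=1+\beta_kg_k^Td_{k-1}/\|g_k\|^2$. Then $d_k=-\theta_kg_k+\beta_kd_{k-1}$, and the identities of Lemma 2.1 hold. Apart from these identities, the preceding proofs use only two properties of $\beta_k$. They use $|\beta_k|\le|\beta_k^{PRP}|$ in (3.3), and $|\beta_k|\le\beta_k^{FR}$ in deriving (2.4). The truncated parameter has both. □

**The proof of Lemma 2.8:**

*The model.* Apply one iteration with steplength $\alpha$ to

$$Q(\xi)=\xi_1+a\xi_3+\tfrac\lambda2\xi_3^2,$$

starting at $\xi=0$ with the direction (2.9). We have $g^Td=-\|g\|^2$ and $\|d\|^2=\nu\|g\|^4$. The new gradient is $(1,0,a')$, where $a'=a-\lambda\alpha a\zeta$. This gives the formulas for $\omega$ and $r$ in (2.10). The parameters of (1.2) are

$$\theta=\omega+r(1-\omega),\qquad \beta=\frac{a'(a'-a)}{1+a^2}=(1-r)\frac{1+a'^2}{1+a^2}.$$

The third component of the new direction is $-\theta a'-\beta a\zeta=-a'(\theta-\omega)$, and the second is $\beta(1+a^2)w$. These give the formulas for $\zeta'$ and $w'$.

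With $\lambda=2\rho\Lambda$ we find $\alpha=\mu/(2\rho(1+a^2))$, which is positive when $\omega>0$. The decrease of $Q$ is $\alpha\|g\|^2(1-\omega/2)$, and the new slope along $d$ is $(\omega-1)\|g\|^2$. So (1.3) reads

$$\mu\nu\le2-\omega,\qquad 1-\omega\le(\sigma/\rho)\mu\nu.$$

An admissible step satisfies both conditions strictly. It changes $\xi_2$ by $\mu w/(2\rho)$.

All the requirements in (a) are open conditions. The steplengths of a chain therefore also work on a compact neighborhood of its initial state. By compactness, finitely many lists of steplengths serve all of $\mathcal S$, with uniform margins in all the inequalities.

*Transfer to the polynomial.* Let $f$ be given by (2.8), and let $P$ project onto the $z$-plane. At a point with $\gamma=\|Pg\|>0$, use the following orthonormal frame: $n_1=Pg/\gamma$, its counterclockwise quarter turn $n_2$ in the $z$-plane, and the $v$-axis. If $g^Td=-\|g\|^2$ and the last component of $g$ is nonzero, then the coordinates of $g/\gamma$ and $d/\gamma$ define a state through (2.9).

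If this state lies in a fixed compact set and $x$ is small, then $g=(\|z\|^2z,\lambda v)+O(\|x\|^5)$ gives

$$v=O(\|z\|^3),\qquad \gamma\asymp\|z\|^3,\qquad f(x)\asymp\|z\|^4,\qquad n_1=z/\|z\|+O(\|z\|^2). \tag{3.8}$$

Since $\nabla^2f(x)=\operatorname{diag}(0,0,\lambda)+O(\|x\|^2)$, the function

$$\xi\mapsto\gamma^{-2}\big(f(x+\gamma\xi)-f(x)\big),$$

written in this frame, differs from $Q$ by $O(\|x\|^2)$ in the $C^1$ norm on bounded sets. Formulas (1.2) and (1.3) are invariant under this rescaling, with the same steplengths.

Hence there is $R_0>0$ with the following property. If $\|x\|\le R_0$ and the state is in $\mathcal S$, then one of our lists gives iterations of Algorithm 1 that have ratios in $I$ and return the state to $\mathcal S$. Each of these steps has length $O(\gamma)$. Their total displacement along $n_2$ is at least $c\gamma$, and they decrease $f$ by an amount between $c\gamma^2$ and $C\gamma^2$.

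If we start where $f$ is small enough, monotonicity keeps all iterates in $\|x\|\le R_0$, so the procedure can be repeated forever. By (3.8), the values $F_j$ of $f$ at the ends of the lists satisfy $F_j-F_{j+1}\asymp F_j^{3/2}$. Thus $F_j\asymp j^{-2}$. The lists have bounded length, so $\|x_k\|\asymp k^{-1/2}$.

During the $j$th list, the polar angle of $z$ increases by at least $c\gamma/\|z\|\asymp1/j$. The angle therefore tends to infinity, while its change in a single step tends to zero. Since $v=o(\|z\|)$, the accumulation points of the secants form the stated circle.

*The first iteration.* We must still enter this regime from $d_0=-g_0$. Let $(a,\zeta,w)$ be the state in (b). For its vectors (2.9), put $\hat g=g/\|g\|$ and write $d/\|g\|=-\hat g+b$. Then $b\perp\hat g$ and $\|b\|^2=(1+a^2)\nu-1<1/4$. So there is a unit vector $e$ with

$$(\hat g^Te)\big(e-(\hat g^Te)\hat g\big)=b.$$

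Use this $e$ in (2.8), and take $x_1=(\epsilon,0,a\epsilon^3/\lambda)$. Then $g_1/\|g_1\|\to\hat g$ as $\epsilon\to0^+$.

For fixed $\epsilon$, let $x_0$ maximize $f$ on the ball of radius $R$ about $x_1$. By strict convexity, $x_0$ lies on the boundary and $g_0$ is a positive multiple of $x_0-x_1$. Hence $x_1=x_0-\alpha_0g_0$ for some $\alpha_0>0$.

As $R\to\infty$, we have $R^{-6}f(x_1+R\xi)\to(e^T\xi)^6$ uniformly for $\|\xi\|\le1$. Consequently $f(x_0)/R^6\to1$, and $g_0/\|g_0\|$ approaches $\{e,-e\}$. Convexity gives $\|g_0\|\ge(f(x_0)-f(x_1))/R\to\infty$. For large $R$ we have $f(x_0)-f(x_1)>\rho R^2$ and $\|g_1\|<2\sigma R$, so the step satisfies (1.3).

Moreover, $\beta_1d_0\to(g_1^Te)e$, and (2.2) gives

$$d_1\to-g_1+(g_1^Te)\Pi_1e.$$

Taking first $\epsilon$ small and then $R$ large, we make $x_1$ as small as we wish and its state as close to $(a,\zeta,w)$ as we wish. By the transfer argument above, the remaining steplengths of the chain in (b) bring the state into $\mathcal S$, with ratios in $I$. □

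**The proof of Theorem 2.9:**

We verify the hypotheses of Lemma 2.8. Both constructions use a large parameter $A$. The symbols $o$ and $O$ refer to $A\to\infty$ and are uniform over the states considered. At the end, $A$ is fixed.

Three observations will be used.

- The formulas (2.10) and (2.11) are unchanged when $a$ and $a'$ both change sign.
- If $\zeta\ne0$, a step may be specified by $\omega$, since
$$a'=a-\omega\,\frac{1+a^2}{a\zeta}. \tag{3.9}$$
- A step with $0<\omega=o(1)$ and $\nu=1+o(1)$ is admissible if $\mu$ stays in a compact subset of $(1,2)$.

Every state below has $w=o(1)$, and has $\zeta=o(1)$, $\zeta=2+o(1)$, or $a=o(1)$ with $\zeta$ bounded. Hence $\nu=1+o(1)$ throughout.

**Case 1: $I=(-\eta,\eta)$.** Take $\Lambda=A^4/3$ and

$$\mathcal S=\big\{\,\big||a|-A\big|\le1,\quad \tfrac74\le A^2\zeta\le\tfrac94,\quad 1\le Aw\le2\,\big\}.$$

By symmetry, assume $a>0$. Put $b=9/4$ if $Aw\le3/2$, and $b=7/4$ otherwise.

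The first step goes to $a'=-(1+bA^{-2})/a$. It has

$$\omega=(1+o(1))\zeta,\qquad \mu=\frac{3}{A^2\zeta}+o(1),\qquad r=-\frac{b+o(1)}{A^2},\qquad \zeta'=-\frac{b+o(1)}{A^2}.$$

The second step goes to $a''=-A$. Since $a'(a'+A)=-1+o(1)$, it has

$$\omega=\frac{b+o(1)}{A^2},\qquad \mu=\frac3b+o(1),\qquad r=\frac{2+o(1)}{A^2},\qquad \zeta''=\frac{2+o(1)}{A^2}.$$

Both values of $\mu$ are within $o(1)$ of $[4/3,12/7]$, so both steps are admissible. Their ratios lie in $I$. The drift is positive because $w$ stays positive. Also,

$$w''=\Big(1+\frac{b-2+o(1)}{A^2}\Big)w.$$

By the choice of $b$, the final state is interior to $\mathcal S$. The intermediate state has $a'=o(1)$, which gives (b).

**Case 2: $I=(0,2+\eta)$.** Take $A=2^m$ with $m\to\infty$, $\Lambda=\frac23A^8$, $\delta=\min\{\eta/2,1/10\}$, and

$$\mathcal S=\big\{\,|a-A^3|\le1,\quad 0.4\le A^2\zeta\le0.6,\quad 1\le Aw\le2\,\big\}.$$

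We first construct a *sweep* of $2m+3$ steps, with parameters $\bar\mu\in\{1.2,1.8\}$ and $t\in[1-\delta,1+\delta]$. It starts with $a$ and $\zeta$ as in $\mathcal S$ and with $w=O(1/A)$.

The sweep begins with $m$ pairs of steps. Each pair starts at a state with

$$A\le a\le2A^3,\qquad 1.1\le\frac{a^2}{2\Lambda\zeta}\le1.9. \tag{3.10}$$

This holds initially, and it implies $0<\zeta=O(A^{-2})$.

The first step of a pair goes to $a/2$. It has

$$0<\omega=O(A^{-2}),\qquad \mu=\frac{a^2}{2\Lambda\zeta}+o(1),\qquad r=2+O(A^{-2}),\qquad \zeta'=2+O(A^{-2}),$$

so it is admissible.

The second step is specified by $\omega=1-b(a/4)^2/\Lambda$. Here $b=1/(4\bar\mu)$, except that $b=1/3$ in the last pair. By (3.9), the step ends at $a''=(1+O(A^{-2}))a/4$, and

$$r=2+O(A^{-2}),\qquad \mu=(1+o(1))\frac{(a/4)^2}{\Lambda}=O(A^{-2}),\qquad \zeta''=(2b+o(1))\frac{a''^2}{\Lambda}.$$

It is admissible because $1-\omega=(b+o(1))\mu\nu$ and $b\le1/3$.

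After each pair but the last, $a''^2/(2\Lambda\zeta'')=\bar\mu+o(1)$. Each pair multiplies $a$ by $\frac14(1+O(A^{-2}))$ and $w$ by $1+O(A^{-2})$. Since $mA^{-2}\to0$ and $4^m=A^2$, condition (3.10) holds at the start of all $m$ pairs. After them, $w$ has changed by a factor $1+o(1)$, and

$$a=(1+o(1))A,\qquad \zeta=\big(\tfrac23+o(1)\big)a^2/\Lambda.$$

Put $B=1/(t(1+t))$, which lies in $[0.43,0.59]$. Three more steps complete the sweep.

1. Go to $t/a$. Here $0<\omega=o(1)$ and $\mu=3/2+o(1)$, so the step is admissible. Both $r$ and the new $\zeta$ equal $1+t+o(1)$.

2. Take $\omega=1+(B/t)^2A^{-2}$. By (3.9), the new value of $a$ is $-(B+o(1))A$. We get $r=(t^2/B+o(1))A^{-2}$, and the new $\zeta$ is $-(B+o(1))A^{-4}$. The step is admissible because $1<\omega=1+o(1)$ and $\mu=o(1)$.

3. Go to $-A^3$. Here $\omega=(1+o(1))A^{-2}$ and $\mu=3/2+o(1)$, so the step is admissible. Both $r$ and the new $\zeta$ equal $(B+o(1))A^{-2}$.

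All ratios of the sweep are positive and at most $2+\delta+o(1)$, so they lie in $I$. The sweep ends at $a=-A^3$ with $0.4<A^2\zeta<0.6$, and it multiplies $w$ by $-t+o(1)$. Its drift is $(\bar\mu m+o(m))w$, where $w$ is the initial value. The main term comes from the first steps of the pairs.

Now start in $\mathcal S$. Perform a sweep with $(\bar\mu,t)=(1.8,1)$, followed by the mirror image of a sweep with $\bar\mu=1.2$. In the second sweep take $t=1+\delta$ if initially $Aw\le3/2$, and $t=1-\delta$ otherwise.

The total drift is $(0.6m+o(m))w>0$. The chain ends at $a=A^3$ and multiplies $w$ by $t+o(1)$, so its final state is interior to $\mathcal S$. The state reached in item 1 has $a=o(1)$, which gives (b).

In both cases Lemma 2.8 provides the required run. This run satisfies Assumptions 1 and 2 but neither alternative of Theorem 2.6. If $b_1<0$ or $b_2>2$, then $[b_1,b_2]$ contains one of the two intervals $I$ for small $\eta$. Otherwise $[b_1,b_2]\subset[0,2]$, and Theorem 2.6 applies. This proves the last assertion. □

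**The proof of Theorem 2.10:**

Put $\lambda=\|H\|$ and $q_k=s_k^THs_k/\|s_k\|^2\in[0,\lambda]$. Then $\|Hs_k\|\le\sqrt{\lambda q_k}\,\|s_k\|$. By (3.1) and $u_k\le\|g_k\|$,

$$\frac{\|y_k\|}{\|g_k\|}\le\frac{\sqrt{\lambda q_k}}{\rho+q_k/2}+o(1)\le\frac{\lambda}{\rho+\lambda/2}+o(1).$$

The last inequality holds because $\sqrt q/(\rho+q/2)$ increases on $[0,2\rho]$. Since $\lambda<2\rho/3$, we eventually have $\|y_k\|<\|g_k\|/2$, and hence $\|y_k\|<\|g_{k+1}\|$. Therefore

$$|1-r_{k+1}|=\frac{|g_{k+1}^Ty_k|}{\|g_{k+1}\|^2}<1,$$

which gives (1.4).

For $f(x)=\lambda x^2/2$ in one variable, (2.2) gives $d_k=-g_k$. With $\omega=\lambda\alpha_k$, the conditions (1.3) become

$$\frac{\lambda}{\lambda+2\sigma}\le\omega\le\frac{2\lambda}{\lambda+2\rho}.$$

If $\lambda>2\rho/3$, this interval contains a number $\omega\in(1/2,2)$ with $\omega\neq1$. Using it at every iteration from $x_0\ne0$ gives $x_k=(1-\omega)^kx_0\to0$ and $r_k=1/(1-\omega)\notin[0,2]$. □

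## 4 Final Remarks

The condition removed in [7] is unnecessary for global convergence, but it has a precise geometric role. Under Assumptions 1 and 2, it makes old search directions fade geometrically, so a run that is not R-linear follows a perturbed gradient flow and arrives along a fixed direction. An arbitrarily small violation at either end can keep a sideways velocity alive forever.

For $\eta<0.2$ and $k\ge2$, the first run of Theorem 2.9 has $\beta_k>0$ and never triggers Powell's restart test $|g_k^Tg_{k-1}|\ge0.2\|g_k\|^2$ [14]. These two familiar checks therefore do not detect the spiral once it has started. The truncation in Corollary 2.7 excludes it.

The results have three limitations.

- We assert nothing about directions in the R-linear case, where even steepest descent with exact line search zigzags on quadratics [2].
- The spirals use a large $\lambda$, a specially chosen starting point, and steplengths selected among those that (1.3) allows. We do not claim that a particular line search routine produces them.
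- We have not classified the intervals $[b_1,b_2]$ with $b_1>0$ and $b_2>2$.
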